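# THE OPTIMAL RUN-LENGTH TAIL OF AN EXACT ROBBINS-MONRO STEP FOR BLACK-BOX DOEBLIN CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glynn (1986) used two regenerative cycles to estimate, without bias, a positive multiple of a steady-state derivative. We determine how light the tail of the number $T$ of simulated transitions can be for any such estimator. The chain has $d$ states, bounded costs and scores, and Doeblin coefficient at least $\delta$, and its transition matrix is accessible only through simulation. If $V$ is the normalized second moment, the minimax value of $\log(V\,Ee^{\lambda T})$ has order $\lambda^2d/\delta^2$. This holds for even $d$, $\delta\le1/2$, and $\lambda/\delta$ between a constant multiple of $\sqrt{\log(2d/\delta)/d}$ and a small constant. The upper bound comes from conditioning a path on its transition counts. Only transitions are counted, not arithmetic.

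## 1. INTRODUCTION

Our purpose is to find out how far the Robbins-Monro step of Glynn (1986) can be shortened. Algorithm B of that paper combines two independent regenerative cycles so that the mean of each step is exactly a positive multiple of the steady-state derivative. Its convergence proof rests on the moment generating function of the cycle length. On a chain that moves uniformly among $d$ states, however, a cycle outlasts $t$ transitions with probability about $e^{-t/d}$, although the chain mixes in one step.

We show that, for Doeblin chains with a fixed coefficient and bounded costs and scores, this tail can be replaced by the birthday tail $e^{-ct^2/d}$ in the range $\sqrt{d\log d}\lesssim t\le d$, with bounded variance. We also show that this is optimal, in the sense of the moment generating function, among procedures that learn the transition matrix only by simulation. The lower bound permits adaptive restarts from arbitrary states and, as Algorithm B requires, an unknown multiplier.

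Later unbiased methods, for means (Glynn and Rhee (2014), Jacob, O'Leary and Atchadé (2020)) and for derivatives (Wang and Rhee (2026)), rely on a coupling or a known minorization. If one just runs independent copies until they meet, the tail on the uniform chain is again of order $e^{-ct/d}$. Lovász and Winkler (1995) sample exactly from an unknown chain, at a cost governed by hitting times. The scale $\sqrt d$ occurs in Bressan, Peserico and Pretto (2018), for approximating stationary probabilities of reversible chains. We know of no earlier unbiased estimator with the birthday tail, and of no corresponding lower bound.

Section 2 defines the problem. Section 3 gives the lower bound, and Section 4 an algorithm that matches it. Section 5 concludes, and the proofs are in the appendices.

## 2. EXACT ROBBINS-MONRO STEPS

Let $P(\theta)$ be a transition matrix on $d\ge2$ states, with stationary row vector $\pi(\theta)$. Let $f(\theta)$ be a cost function and $\alpha(\theta)=\pi(\theta)f(\theta)$. We fix $\theta$ and drop it from the notation; primes denote derivatives in $\theta$. The score is $s(x,y)=P'(x,y)/P(x,y)$, with $0/0=0$, so that $\sum_yP(x,y)s(x,y)=0$.

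For $0<\delta\le1/2$, let $\mathcal M(d,\delta)$ be the class of models $M=(P,s,f,f')$ such that:

(2.1) $P$ is irreducible.

(2.2) The Doeblin coefficient $\sum_y\min_xP(x,y)$ is at least $\delta$.

(2.3) $|f|$, $|f'|$ and $|s|$ are at most 1.

Hypothesis (3.7) of Glynn (1986), that some column of $P$ is positive, says at each $\theta$ that the Doeblin coefficient is positive. On this class we have the standard formula

$$\alpha'=\pi f'+\sum_{r\ge0}\pi P'P^rf. \tag{2.4}$$

A *procedure* is a randomized algorithm that knows $d,\delta,f,f'$ and calls a simulator. In each call it names any state $x$, and receives a fresh draw $y$ from $P(x,\cdot)$ together with $s(x,y)$. It halts a.s. after $T$ calls and returns an integrable $\eta$. We call it *exact* if

$$E_M\eta=g(M)\,\alpha'(M)\qquad\text{for all }M\in\mathcal M(d,\delta), \tag{2.5}$$

where $g$ is positive and continuous. The function $g$ need not be known. Algorithm B is exact, with $g$ proportional to the squared mean cycle length. Unbiased estimators have $g=1$.

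Noise is measured by the scale-free quantity

$$V(M)=E_M\eta^2/g(M)^2 .$$

Under the usual regularity conditions, $V/(\alpha'')^2$ at the minimizer is the asymptotic variance of the averaged iterates (Polyak and Juditsky (1992)). Taking $s=f=0$ gives $\alpha'=\pi f'$, so the estimation of steady-state means is a special case.

Throughout, $c$ and $K$ are positive absolute constants that may change from line to line, and

$$\psi(t)=\frac{(\delta t)^2}{d+\delta t},\qquad \Lambda=\log(2d/\delta).$$

## 3. A LOWER BOUND FOR ALL EXACT PROCEDURES

Let $d=2n$. Write a state as $(z,b)$, with *label* $z\in\{1,\dots,n\}$ and *sign* $b=\pm1$. Let $U$ be the matrix with all entries $1/d$, and define $M_0$ by

$$P=(1-2\delta)I+2\delta U,\qquad s=f=0,\qquad f'(z,b)=b. \tag{3.1}$$

This is the model at $\theta=0$ for the cost $\theta b+\theta^2/2$, for which $\alpha(\theta)=\theta^2/2$.

**(3.2) THEOREM.** Let $d$ be even and $0<\lambda\le\delta\le1/2$. Every exact procedure satisfies

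$$V(M_0)\,E_{M_0}e^{\lambda T}\ \ge\ 10^{-6}(\lambda/\delta)^2\exp\!\big(10^{-6}\lambda^2d/\delta^2\big).$$

The proof is in Appendix 1. It hides a long path in the state space. The path has a minute effect on $\alpha'$, but an exact procedure must account for that effect, and can do so only on long runs.

Two consequences are worth recording. First, suppose that at $M_0$ we have $P\{T>t\}\le2e^{-t/C}$ for all $t$, where $C\ge1/\delta$. Taking $\lambda=1/(2C)$ gives

$$V(M_0)\ge c\,(\delta C)^{-2}\exp\big(cd/(\delta C)^2\big).$$

Thus a value of $V$ polynomial in $d$ forces $C$ to be at least of order $\delta^{-1}\sqrt{d/\log d}$.

Second, suppose that $P\{T>t\}\le Ae^{-a\psi(t)}$ for all $t$, where $A\ge1$ and $a\ge4$. Since $2\delta t-a\psi(t)\le2d/a$, we get $Ee^{\delta T}\le2Ae^{2d/a}$. If $a$ exceeds an absolute constant, it follows that $A\,V(M_0)\ge ce^{cd}$. We show next that a small constant $a$ is attainable.

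## 4. AN ALGORITHM BASED ON TRANSITION COUNTS

Run the chain from a fixed state $x_0$ for $N$ steps. Let $\mathcal G_N$ be generated by the numbers of transitions from $x$ to $y$, for all $x,y$. Paths with the same counts are equally likely (Whittle (1955), Diaconis and Freedman (1980)). A conditional expectation given $\mathcal G_N$ is therefore a finite average that can be computed without knowing $P$.

Such conditioning is a known means of variance reduction; see Calvin and Nakayama (1998), Grünewälder and Obermayer (2011), and Bouzebda and Trevezas (2027). We need the following property of it, which takes effect long before most states have been visited.

**(4.1) THEOREM.** Assume (2.2). Let $N$ be a positive multiple of 32, let $k,k'$ be integers in $[N/8,N/2]$, and let $|\varphi|\le1$. Then

$$E\Big|E\big[\varphi(X_k)-\varphi(X_{k'})\mid\mathcal G_N\big]\Big|\le4Ne^{-\psi(N)/1000}.$$

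The proof is in Appendix 2. The theorem lets us use the randomized telescoping sums of McLeish (2011) and Rhee and Glynn (2015) without a coupling.

Let $n_0$ be the least multiple of 4 that is at least $K_0\delta^{-1}(\sqrt{d\Lambda}+\Lambda)$. Here $K_0$ is an absolute constant, fixed in Appendix 3. For $j\ge0$ put

$$n_j=2^jn_0,\qquad N_j=8n_j,\qquad p_j=e^{-\psi(N_j)/2000}.$$

The choice of $K_0$ ensures that $\sum p_j\le1$. For a path, write

$$A_j(\varphi)=\frac1{n_j}\sum_{k=n_j}^{2n_j-1}\varphi(X_k),\qquad S_N=\sum_{t=1}^Ns(X_{t-1},X_t).$$

**ALGORITHM C:**

1. Generate two independent paths of length $2n_0$ from $x_0$. Let $\tilde A$ be the value of $A_0(f)$ on the second. On the first, compute
$$\eta_0=A_0(f')+S_{2n_0}\big(A_0(f)-\tilde A\big).$$
2. Independently select $J=j$ with probability $p_j$. With the remaining probability, return $\eta=\eta_0$ and stop.
3. Generate a new path of length $N_J$ from $x_0$. For $\varphi=f$ and $\varphi=f'$, compute
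$$C_J(\varphi)=E\big[A_{J+1}(\varphi)-A_J(\varphi)\mid\mathcal G_{N_J}\big].$$
4. Return $\eta=\eta_0+\Delta_J/p_J$, where $\Delta_J=C_J(f')+S_{N_J}C_J(f)$.

**(4.2) THEOREM.** For every model in $\mathcal M(d,\delta)$, Algorithm C satisfies:

(i) $E\eta=\alpha'$ and $E\eta^2\le K/\delta^2$.

(ii) $ET\le4n_0+1$, and $P\{T>t\}\le2e^{-\psi(t)/8000}$ for $t\ge4n_0$.

(iii) $\log Ee^{\lambda T}\le K(\lambda^2d/\delta^2+\Lambda)$ for $0<\lambda\le\delta/8000$.

The proof is in Appendix 3. Taking logarithms in Theorem 3.2 and comparing with (i) and (iii) gives our main conclusion.

**(4.3) COROLLARY.** There are absolute constants $c,K>0$ such that, for even $d$, $\delta\le1/2$ and $K\sqrt{\Lambda/d}\le\lambda/\delta\le1/8000$,

$$c\,\frac{\lambda^2d}{\delta^2}\ \le\ \inf_{\text{exact procedures}}\ \sup_{M\in\mathcal M(d,\delta)}\log\big(V(M)\,E_Me^{\lambda T}\big)\ \le\ K\,\frac{\lambda^2d}{\delta^2}.$$

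Algorithm C attains the upper bound for all these $\lambda$ at once.

For comparison, a regenerative cycle of $M_0$ exceeds $t\ge1$ steps with probability $2\delta(1-1/d)(1-2\delta/d)^{t-1}$. Algorithm B therefore has $ET=2d$ there, and $Ee^{\lambda T}=\infty$ for all $\lambda\ge4\delta/d$.

The new step also yields a convergent optimization algorithm.

**(4.4) THEOREM.** Let $P(\cdot)$ and $f(\cdot)$ be continuously differentiable on $(-\pi/2,\pi/2)$, with (2.1)-(2.3) holding at every $\theta$. Suppose that $\alpha'$ has a unique zero $\theta^*$, which minimizes $\alpha$. Let

$$\theta_{m+1}=\arctan\big(\tan\theta_m-\eta_{m+1}/(m+1)\big),$$

where $\eta_{m+1}$ is a fresh output of Algorithm C at $\theta_m$. Then $\theta_m\to\theta^*$ a.s.

This is also proved in Appendix 3.

## 5. CONCLUSION

For black-box Doeblin chains, the run-length tail of an exact Robbins-Monro step is governed by the birthday problem. Neither arbitrary restarts nor an unknown multiplier changes the order of the exponent.

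The lower bound concerns tails, and makes no claim about $ET$ alone. It does not cover simulators that expose transition probabilities or their random numbers. Unlike Algorithm B, Algorithm C needs $d$ and $\delta$. Its Step 3 can be done by enumeration, and we do not know a polynomial-time implementation.

## APPENDIX 1: PROOF OF THEOREM 3.2

As in the bounds of Bhattacharyya (1946), we test $\eta$ against high derivatives of a likelihood ratio. We may assume that $E\eta^2$ and $Ee^{\lambda T}$ are finite at $M_0$. Write $g_0=g(M_0)$ and $\mu=\lambda/(8\delta)\le1/8$.

**Step 1: Removing the holding probability.** Call a transition matrix $Q$ *allowed* if it is irreducible with Doeblin coefficient at least $1/2$. Then $P=(1-2\delta)I+2\delta Q$, with $s,f,f'$ as in (3.1), is a model in $\mathcal M(d,\delta)$. Its $\alpha'$ is the stationary mean of the sign under $Q$.

Answer each call to $P$ by tossing a coin and, with probability $2\delta$, calling $Q$. Let $N$ be the number of calls to $Q$. From now on "call" means a call to $Q$, and $E$ refers to $Q=U$.

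Since $1+2\delta(e^{2\mu}-1)\le e^\lambda$, optional stopping for a nonnegative supermartingale gives $Ee^{2\mu N-\lambda T}\le1$. By Cauchy-Schwarz, $Ee^{\mu N}\le(Ee^{\lambda T})^{1/2}\le Ee^{\lambda T}$. Hence $B=E[|\eta|e^{\mu N/2}]$ satisfies

$$B^2\le E\eta^2\cdot Ee^{\lambda T}. \tag{A1.1}$$

Put $\beta=8B/\mu$. Since $N\le(8/\mu)e^{\mu N/8}$,

$$E\big[|\eta|Ne^{\mu N/8};\,N>k\big]\le\beta e^{-\mu k/4}\qquad(k\ge0). \tag{A1.2}$$

Let call $r$ be made at a state with label $x_r$, and return $(y_r,b_r)$. Put $\Xi=\sum_{r\le N}b_r$. For allowed $Q$ we have $E_Q\eta=E[\eta L]$, where $L$ is the product over all calls of the ratios of transition probabilities under $Q$ and $U$.

In particular, let $Q$ draw a uniform label and an independent sign of mean $\varepsilon$. Then $\alpha'=\varepsilon$ and $L=\prod_r(1+\varepsilon b_r)$. Divide (2.5) by $\varepsilon$ and let $\varepsilon\to0$. Continuity of $g$ and dominated convergence, justified by (A1.2), give

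$$g_0=E[\eta\,\Xi]. \tag{A1.3}$$

**Step 2: A hidden path.** Put $R=\mu n/48$. Fix an integer $1\le j\le R$ and a sequence $v=(v_1,\dots,v_j)$ of distinct labels. Let

$$\kappa=n/(n-j)\le e^{2j/n}\le e^{\mu/24}.$$

Say that label $v_i$ has *level* $i$, and that all other labels have level 0.

For parameters $t=(t_0,\dots,t_j)$ and $\varepsilon$, define $Q$ as follows.

- From level $i<j$, the next label is $v_{i+1}$ with probability $t_i$, and is otherwise uniform outside $v$.
- From level $j$, the next label is uniform outside $v$.
- The next sign is drawn independently. Its mean is $\varepsilon+t_j$ from level $j$, and $\varepsilon$ from the other levels.

This $Q$ is allowed when the $t_i$ are small and positive and $|\varepsilon|$ is small. Solving for the stationary law of the level gives $\alpha'=\varepsilon-\varepsilon(t)$, where

$$\varepsilon(t)=-\frac{t_0t_1\cdots t_j}{1+\sum_{i=1}^jt_0\cdots t_{i-1}}.$$

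A call $r$ made from level $i$ contributes to $L$ the factor

$$\Big[\kappa1_{\{y_r\notin v\}}+1_{\{i<j\}}\,t_i\big(n1_{\{y_r=v_{i+1}\}}-\kappa1_{\{y_r\notin v\}}\big)\Big]\Big[1+b_r\big(\varepsilon+t_j1_{\{i=j\}}\big)\Big].$$

On a small complex polydisc about the origin, each factor has modulus at most $e^{\mu/2}$. Since $B<\infty$, the function $F(t,\varepsilon)=E[\eta L]$ is analytic there, and its Taylor coefficients may be taken inside the expectation.

By (2.5), $F(t,\varepsilon(t))$ vanishes for small positive $t$, and hence identically near 0. Now $\varepsilon(t)$ is $-t_0\cdots t_j$ times a series with constant term 1. Extracting the coefficient of $t_0\cdots t_j$ therefore gives

$$E[\eta W_v]=\partial_\varepsilon F(0,0)=E\big[\eta\,\Xi\,\kappa^N;\ \text{no }y_r\text{ lies in }v\big], \tag{A1.4}$$

where $W_v$ is the coefficient of $t_0\cdots t_j$ in $L$ at $\varepsilon=0$.

**Step 3: Averaging over the path.** At $\varepsilon=0$, each factor of $L$ is affine in a single $t_i$. So $W_v$ is a sum over sequences $(r_0,\dots,r_j)$ of distinct calls, in which call $r_i$ supplies $t_i$. In particular, $W_v=0$ unless $N>j$.

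In a nonzero term, $x_{r_i}=v_i$ for $1\le i\le j$, and no call other than $r_{i-1}$ returns the label $v_i$. Let $u(r,r')=1$ if $r$ is the only call that returns the label $x_{r'}$, and let $u(r,r')=0$ otherwise. The modulus of the term is then at most

$$\kappa^N\,1_{\{v=(x_{r_1},\dots,x_{r_j})\}}\prod_{i=0}^{j-1}\big(\kappa+n\,u(r_i,r_{i+1})\big).$$

Average uniformly over $v$, holding the run fixed. The indicator has average at most $(\kappa/n)^j$. Then sum over $r_0,r_1,\dots,r_j$ in this order, using $\sum_ru(r,r')\le1$. For $N>j$ we obtain

$$\operatorname{avg}_v|W_v|\le\kappa^{N+j}N(1+\kappa N/n)^j\le Ne^{6jN/n}\le Ne^{\mu N/8}.$$

Let $D$ be the number of distinct labels returned, and put

$$w(z)=(1-z/n)^{-N}\prod_{i=0}^{D-1}\Big(1-\frac z{n-i}\Big).$$

The average over $v$ of $\kappa^N1_{\{\text{no }y_r\in v\}}$ is $w(j)$. Thus (A1.2) and (A1.4) yield

$$\big|E[\eta\,\Xi\,w(j)]\big|\le\beta e^{-\mu j/4}\qquad(1\le j\le R). \tag{A1.5}$$

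**Step 4: Extrapolation to $j=0$.** Let $H(z)=E[\eta\,\Xi\,w(z);\,N\le n/2]$. This is a rational function whose only possible pole is at $n$. If $|z|\le R$ and $N\le n/2$, then $|w(z)|\le e^{4RN/n}\le e^{\mu N/8}$. So $|H|\le\beta$ on this disc.

For integers $0\le j\le R$, we have $0\le w(j)\le\kappa^N\le e^{\mu N/8}$ on every run. Bounding the contribution of $\{N>n/2\}$ by (A1.2), we find from (A1.3) and (A1.5) that

$$|H(0)-g_0|\le\beta e^{-\mu n/8},\qquad |H(j)|\le2\beta e^{-\mu j/4}\quad(1\le j\le R).$$

Put $h=\lceil20/\mu\rceil\le21/\mu$ and $m=\lfloor R/(6h)\rfloor$. Suppose first that $m\ge1$. Let $q$ be the polynomial of degree less than $m$ that interpolates $H$ at $z_i=(m+i)h$, $0\le i<m$. These nodes are integers not exceeding $R/3$, and $|H(z_i)|\le2\beta e^{-5m}$. Lagrange's formula gives

$$|q(0)|\le2\beta e^{-5m}\sum_{i=0}^{m-1}\frac{(2m)^{m-1}}{i!\,(m-1-i)!}=2\beta e^{-5m}\frac{(4m)^{m-1}}{(m-1)!}\le2\beta e^{-m}.$$

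Hermite's remainder formula gives

$$|H(0)-q(0)|=\frac1{2\pi}\bigg|\oint_{|z|=R}\frac{H(z)}z\prod_i\frac{z_i}{z_i-z}\,dz\bigg|\le\beta2^{-m}.$$

Since $\mu n/8\ge m$, we conclude that $g_0\le4\beta2^{-m}$. This also holds when $m=0$, by (A1.2) and (A1.3).

Finally, $m\ge\mu^2d/12096-1$. By (A1.1),

$$V(M_0)\,Ee^{\lambda T}\ge\frac{B^2}{g_0^2}\ge\frac{\mu^24^m}{1024}\ge\frac{\mu^2}{4096}\,e^{\mu^2d/9000}.$$

Substituting $\mu=\lambda/(8\delta)$ proves the theorem. ∎

## APPENDIX 2: PROOF OF THEOREM 4.1

Let $\mathfrak S_{N+1}$ be the group of permutations of $\{0,\dots,N\}$, and $\mathfrak S_N$ the subgroup fixing 0. Norms and inner products refer to the uniform probability on $\mathfrak S_{N+1}$. Let $\chi$ be the indicator of the *full cycles*, those of length $N+1$. For $1\le e\le N$, put

$$\Psi_e(\sigma)=\chi(\sigma)\big(1_{\{\sigma^k(0)=e\}}-1_{\{\sigma^{k'}(0)=e\}}\big).$$

Then $\|\Psi_e\|_2^2\le2/(N(N+1))$.

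We use three standard facts about the irreducible representations of a symmetric group $\mathfrak S_p$. These are indexed by partitions $\omega$ of $p$, with largest part $\omega_1$.

(a) The indicators of the events $\{\sigma(a_1)=b_1,\dots,\sigma(a_j)=b_j\}$ span the sum of the isotypic components with $\omega_1\ge p-j$ (Ellis, Friedgut and Pilpel (2011)).

(b) On restriction to $\mathfrak S_{p-1}$, each constituent is obtained by removing a box from the diagram of $\omega$ (the branching rule).

(c) The character of a transposition, divided by the dimension, is $\binom p2^{-1}$ times the sum over boxes of the column index minus the row index (see Diaconis and Shahshahani (1981)). It is therefore at most $(\omega_1-1)/(p-1)$.

**Step 1: $\Psi_e$ is orthogonal to every function of few values of $\sigma$.** Let $j=N/8-1$, and prescribe $j$ arcs $\sigma(a_i)=b_i$, with the $a_i$ distinct and the $b_i$ distinct. We claim that the number of full cycles containing these arcs and satisfying $\sigma^k(0)=e$ is the same for all $k$ with $j<k\le N-j$.

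If the arcs contain a cycle, this number is zero. Otherwise they divide $\{0,\dots,N\}$ into $N+1-j$ directed paths, counting isolated points. If 0 and $e$ lie on the same path, the number is again zero throughout the stated range.

In the remaining case there are $b=N-1-j$ other paths, with $x_1,\dots,x_b$ arcs. Let $a$ be the number of arcs after 0 on its path, plus the number before $e$ on its path. If the paths indexed by $I$ are placed between these two, then $e$ occupies position $a+1+\sum_{i\in I}(1+x_i)$. The number of full cycles with a given $I$ is

$$|I|!\,(b-|I|)!=(b+1)!\int_0^1p^{|I|}(1-p)^{b-|I|}\,dp.$$

The desired number is thus $(b+1)!$ times the coefficient of $z^{k-a-1}$ in

$$G(z)=\int_0^1\prod_{i=1}^b\big(1-p+pz^{1+x_i}\big)\,dp.$$

Put $q_i=1+z+\dots+z^{x_i}$. Substitute $u=p(1-z)$ and write $\int_0^{1-z}=\int_0^1-\int_{1-z}^1$, to get

$$(1-z)G(z)=\int_0^1\prod_i(1-uq_i)\,du-z\int_0^1\prod_i\big(1-(1-zu)q_i\big)\,du.$$

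The first term has degree at most $\sum x_i$. The second is divisible by $z^{b+1}$, since each factor in the product vanishes at $z=0$. So the coefficients of $G$ are equal in all degrees from $\sum x_i$ to $b$. Since $a+\sum x_i\le j$, the degree $k-a-1$ lies in this range. The claim follows.

By (a), $\Psi_e$ lies in the components with $\omega_1\le N-j$. Let $\mathfrak S_N$ act on functions by right translation. By (b), $\Psi_e$ lies in a sum of irreducible $\mathfrak S_N$-modules satisfying

$$\omega_1-1\le7N/8. \tag{A2.1}$$

**Step 2: Fixed vectors.** Let $\rho=29/30$. In an irreducible $\mathfrak S_N$-module satisfying (A2.1), the vectors fixed by $m$ disjoint transpositions form a subspace of relative dimension at most $\rho^{\min(m,N/32)}$.

To see this, we may assume that $m\le N/32$ and, by conjugation, that the transpositions are $(p-1,p)$ for $p=N,N-2,\dots,N-2m+2$. Then $p-1\ge15N/16$. In an irreducible $\mathfrak S_p$-module satisfying (A2.1), fact (c) shows that $(p-1,p)$ fixes a subspace of relative dimension at most $(1+14/15)/2=\rho$. This subspace is an $\mathfrak S_{p-2}$-module, whose constituents satisfy (A2.1) by (b). Iterating proves the assertion.

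**Step 3: Rearranging the path.** By (2.2), $P(x,y)\ge\delta\nu(y)$ for some probability $\nu$. Given the path, mark transition $t$ with probability $\delta\nu(X_t)/P(X_{t-1},X_t)$, independently for each $t$. A marked transition has *color* $X_t$, and an unmarked one has none. The colors are then i.i.d., with color $y$ having probability $\delta\nu(y)$. They are used only in the analysis.

Give the transitions the *names* $1,\dots,N$ in an independent uniform order. Let $\mathcal D$ list the origin, destination and color of each name. Define $\sigma$ by sending 0 to the name of the first transition, each name to that of the next transition, and the last name to 0. Then $\sigma$ is a uniform full cycle, and $X_k$ is the destination of $\sigma^k(0)$.

Let $\Gamma\subset\mathfrak S_N$ be the group of permutations that preserve colors and fix every uncolored name. The colors, indexed by name, are i.i.d. and independent of $\sigma$. Hence $\Gamma$ is independent of $\sigma$, and its law is invariant under conjugation in $\mathfrak S_N$.

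Given $\mathcal D$, the cycle $\sigma$ is uniform among the full cycles that arrange the transitions into a path from $x_0$. Elements of $\Gamma$ preserve destinations, so every full cycle in the coset $\sigma\Gamma$ is such an arrangement. Thus, given $\mathcal D$ and $\sigma\Gamma$, the cycle $\sigma$ is uniform among the full cycles of this coset.

Let $\Pi$ be the orthogonal projection $\Pi u(\sigma)=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}u(\sigma\gamma)$. We have shown that

$$\Big|E\big[\varphi(X_k)-\varphi(X_{k'})\mid\mathcal D,\sigma\Gamma\big]\Big|\le\sum_e\frac{|\Pi\Psi_e(\sigma)|}{\Pi\chi(\sigma)}.$$

The counts are determined by $\mathcal D$. Also, $\sigma$ has density $(N+1)\chi$, and the right side is constant on cosets. The quantity in Theorem 4.1 is therefore at most

$$(N+1)\sum_eE\|\Pi\Psi_e\|_1\le(N+1)\sum_e\langle\Psi_e,(E\Pi)\Psi_e\rangle^{1/2}. \tag{A2.2}$$

The operator $E\Pi$ comes from a central element of the group algebra of $\mathfrak S_N$. On each irreducible module it is a scalar. Taking traces shows that this scalar is the expected relative dimension of the space of $\Gamma$-fixed vectors.

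If $Z_y$ names have color $y$, then $\Gamma$ contains $m=\sum_y\lfloor Z_y/2\rfloor$ disjoint transpositions. By Steps 1 and 2, the right side of (A2.2) is at most

$$2N\big(E\rho^m+\rho^{N/32}\big)^{1/2}. \tag{A2.3}$$

**Step 4: Counting coincidences.** Let $Z$ be Poisson with mean $a>0$. Split it into $\lceil a\rceil$ independent Poisson parts, each of mean $a'=a/\lceil a\rceil\le1$. Each part is at least 2 with probability at least $a'^2/6$, and $\lfloor Z/2\rfloor$ is at least the number of such parts. Therefore

$$E\rho^{\lfloor Z/2\rfloor}\le\exp\Big(-\frac{a^2}{180(1+a)}\Big).$$

Replace the $N$ color draws by a Poisson number of draws with mean $N$. The $Z_y$ become independent Poisson variables, whose $d$ means sum to $\delta N$. The number of draws is at most $N$ with probability at least $1/2$, and $m$ is nondecreasing in the number of draws. Since $a^2/(1+a)$ is convex, it follows that with exactly $N$ draws

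$$E\rho^m\le2e^{-\psi(N)/180}.$$

Moreover $\psi(N)\le N/2$, so $\rho^{N/32}\le e^{-\psi(N)/480}$. Substitution into (A2.3) completes the proof. ∎

## APPENDIX 3: PROOFS OF THEOREMS 4.2 AND 4.4

We use the inequalities

$$\psi(t)\ge\tfrac12\min\{(\delta t)^2/d,\ \delta t\},\qquad 2\psi(t)\le\psi(2t)\le4\psi(t).$$

For $K_0\ge1$ they give $\psi(N_j)\ge2^jK_0\Lambda$. Also $N_j\le K K_02^je^{2\Lambda}$, with $K$ independent of $K_0$. We may therefore fix an absolute $K_0$ so large that

$$\sum_{j\ge0}N_j^3\sqrt{p_j}\le1. \tag{A3.1}$$

**The mean.** The scores are martingale differences. Hence, for $k\le N$,

$$E\big[f'(X_k)+S_Nf(X_k)\big]=P^kf'(x_0)+\sum_{r=0}^{k-1}P^{k-1-r}P'P^rf(x_0). \tag{A3.2}$$

By (2.2), $P^rf$ has oscillation at most $2(1-\delta)^r$. The rows of $P'$ sum to zero and have absolute sums at most 1, so $|P'P^rf|\le(1-\delta)^r$. By dominated convergence, (A3.2) tends to (2.4) as $k\to\infty$.

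Let $a_j$ be the average of (A3.2) over $n_j\le k<2n_j$, so that $a_j\to\alpha'$. Independence of $\tilde A$ gives $E\eta_0=a_0$. The sum $S_{N_j}$ is a function of the transition counts, so $E\Delta_j=a_{j+1}-a_j$.

Both averages in $C_j$ use only times in $[N_j/8,N_j/2]$. Theorem 4.1 thus gives $E|C_j(\varphi)|\le4N_jp_j^2$. Since $|C_j(\varphi)|\le2$ and $|S_{N_j}|\le N_j$, we have $E\Delta_j^2\le32N_j^3p_j^2$. By (A3.1),

$$E(\eta-\eta_0)^2=\sum_jE\Delta_j^2/p_j\le32.$$

In particular $\eta$ is integrable, and $E\eta=a_0+\sum_j(a_{j+1}-a_j)=\alpha'$.

**The second moment.** The Doob martingale of $A_0(f)$ has at most $2n_0$ increments, each bounded by $2/(\delta n_0)$. Azuma's inequality gives

$$\|A_0(f)-\tilde A\|_4\le K/(\delta\sqrt{n_0}),\qquad\|S_{2n_0}\|_4\le K\sqrt{n_0}.$$

Hence $E\eta_0^2\le K/\delta^2$, which proves (i).

**The run length.** We have $T=4n_0$ or $T=4n_0+N_J\le2N_J$. So (A3.1) gives $ET\le4n_0+1$. Also $p_{j+1}\le p_j^2\le p_j/2$. For $t\ge4n_0$,

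$$P\{T>t\}\le\sum_{j:\,N_j>t/2}p_j\le2e^{-\psi(t/2)/2000}\le2e^{-\psi(t)/8000}.$$

This proves (ii).

For $\lambda\le\delta/8000$, treating the cases $\delta N\ge d$ and $\delta N<d$ separately gives

$$\lambda N-\psi(N)/4000\le2000\lambda^2d/\delta^2.$$

Therefore

$$Ee^{\lambda T}\le e^{4\lambda n_0}\Big(1+e^{2000\lambda^2d/\delta^2}\sum_j\sqrt{p_j}\Big).$$

Since $\lambda n_0\le K(\lambda^2d/\delta^2+\Lambda)$, assertion (iii) follows. ∎

**Convergence.** Under the hypotheses of Theorem 4.4, $\alpha'$ is continuous and has the sign of $\theta-\theta^*$. Put $\zeta_m=\tan\theta_m-\tan\theta^*$. By (i),

$$E[\zeta_{m+1}^2\mid\theta_0,\dots,\theta_m]\le\zeta_m^2-\frac{2\zeta_m\alpha'(\theta_m)}{m+1}+\frac K{\delta^2(m+1)^2}.$$

The subtracted term is nonnegative and the last term is summable. By the almost-supermartingale theorem of Robbins and Siegmund (1971), almost surely $\zeta_m^2$ has a finite limit and $\sum_m\zeta_m\alpha'(\theta_m)/(m+1)<\infty$. A nonzero limit would eventually keep $\zeta_m\alpha'(\theta_m)$ bounded away from zero, making the sum diverge. Hence $\theta_m\to\theta^*$ a.s. ∎
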